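# Order-optimal grids for simple decrease on quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the successive approximation framework of Bűrmen and Tuma, a heuristic moves between the representative points of a partitioning and may accept any decrease of the objective. We determine how small the choice of these points can make the worst-case number of moves, for quasiconvex objectives in fixed dimension $n\ge2$. Let $D$ be the diameter of the visited set and $s$ the mean length of a move, in units of the partition size. A uniform grid allows order $D^n$ moves with bounded $s$. We prove that every admissible partitioning has a grid that allows only $O(Ds^{n2^{n-1}-1})$ moves, for all heuristics and all quasiconvex functions at once. More precisely, we find the best possible order for all $D$ and $s$ above a constant. It is a piecewise power law with $n$ pieces, attained by one grid and bounding the worst case of every grid from below. On the optimal grid the framework needs $O(1/\varepsilon)$ evaluations to reach gradient norm $\varepsilon$. This holds when trial steps are bounded relative to the partition size and the objective is quasiconvex with Lipschitz gradient and bounded level sets. The grid is obtained nonconstructively, and the constants depend on the dimension and the partitioning.

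*MSC:* 65K05; 90C56; 52C10

*Keywords:* Direct search; Successive approximation; Grid; Simple decrease; Lower bound

## 1. Introduction

Many direct search methods for the problem

$$\min_{\mathbf x\in\mathbb R^n}f(\mathbf x)\tag{1}$$

accept a trial point as soon as it lowers $f$ (simple decrease). Their convergence theory confines the iterates to a grid, so that only finitely many moves can precede a refinement. Pattern search [20], grid-based methods [11], mesh-adaptive direct search [5], and the grid-restrained Nelder–Mead algorithm [9] all use lattices for this purpose.

Bűrmen and Tuma [10] showed that a lattice is not needed. They divide $\mathbb R^n$ into partitions of comparable size, pick an arbitrary representative point in each, and let an arbitrary heuristic minimize the resulting piecewise-constant function. Lemma 6 of [10] shows that the heuristic stops. Its proof counts partitions, which gives $O(D^n)$ moves in a level set that is $D$ partitions wide. The freedom to choose the representative points is not exploited there, and the implemented algorithm uses the centers of equal boxes.

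Complexity bounds were later obtained by requiring sufficient decrease. Vicente [21] proved the bound $O(\varepsilon^{-2})$ for smooth functions and discussed the additional conditions that his argument needs under simple decrease. Dodangeh and Vicente [14] obtained $O(\varepsilon^{-1})$ for convex and $O(\log\varepsilon^{-1})$ for strongly convex functions. See [17] for a survey.

We ask how far the bound $O(D^n)$ can be improved by the choice of the grid alone. The grid is fixed first. The quasiconvex function and the heuristic are then chosen in the worst possible way. Suppose that the visited points have diameter at most $D$ and the moves have mean length at most $s$. For fixed $n\ge2$ and all $D,s$ above a constant, we show that the best possible bound on the number of moves has order

$$M(D,s)=\min\{D^n,M_1,\dots,M_{n-1}\},\qquad M_k=(Ds^{n-1})^{(n+1-k)/2}\,s^{n(2^k-1)}.\tag{2}$$

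Every grid allows at least a constant multiple of $M(D,s)$ moves, and every admissible partitioning has a grid that allows at most a constant multiple. For fixed $s$ and large $D$ the minimum is

$$M_{n-1}=D\,s^{n2^{n-1}-1}.$$

Thus an arbitrarily small displacement of the box centers reduces the worst case from order $D^n$ to order $D$. On the other hand, no grid improves the exponent $n2^{n-1}-1$, and no grid improves the order $D^n$ once $s$ reaches $D^{1/(n+1)}$. We know of no earlier bound linear in $D$ that holds on a fixed grid for all such heuristics and functions.

The closest earlier work is geometric. Steepest descent curves of quasiconvex functions, and more generally self-contracted curves, have length $O(D)$ [19,13]. Their directions are tied to the level sets, while ours need only give a decrease. A planar random walk that avoids its past convex hull has positive speed [4,22]. That result concerns typical paths, while we must control every path. The sequences we study are peeling sequences [16] of subsets of the grid. Convex layers of random and evenly distributed sets were counted in [12,3], without a constraint on step lengths. The sources of individual techniques are given where they are used.

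Section 2 proves three geometric lemmas and deduces the two bounds. Section 3 applies the upper bound to the framework of [10], compares it with uniform grids, and discusses the assumptions. Section 4 concludes.

**Notation.** Throughout, $n\ge2$. Vectors are bold, $x^j$ is the $j$th component of $\mathbf x$, and subscripts index sequences. The norm is Euclidean and $a_+=\max(a,0)$. A function is quasiconvex if all its level sets $\{f\le a\}$ are convex. The length of a sequence is the sum of the distances between consecutive members. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise.

## 2. Background

**Definition 1.** A partitioning $\mathcal P=\{P^i\}$ of $\mathbb R^n$ into disjoint sets is *admissible* if there is an $\omega>0$ such that every $P^i$ has diameter at most 1 and contains an open ball of radius $\omega$. The center of that ball is denoted by $\mathbf c^i$. A *grid* of $\mathcal P$ is a set $\mathcal G=\{\mathbf p^i\}$ with one representative point $\mathbf p^i\in P^i$ for each $i$.

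Up to the unit of length, this is assumption A1 of [10]. The balls are disjoint, so for every $\mathbf x$ and $r\ge1$,

$$\#\{i:\|\mathbf c^i-\mathbf x\|\le r\}\le(2r/\omega)^n.\tag{3}$$

**Definition 2.** A sequence $\mathbf x_0,\dots,\mathbf x_N$ is a *descent* with $N$ moves if

$$\mathbf x_t\notin\operatorname{conv}\{\mathbf x_{t+1},\dots,\mathbf x_N\}\qquad(0\le t<N).$$

Let $T_{\mathcal G}(D,s)$ be the largest $N$ for which $\mathcal G$ contains a descent with $N$ moves, diameter at most $D$, and length at most $sN$.

Descents are exactly the sequences that simple decrease can accept on quasiconvex functions.

**Lemma 3.** *If $f$ is quasiconvex and $f(\mathbf x_0)>\dots>f(\mathbf x_N)$, then the sequence is a descent. Conversely, every descent satisfies these inequalities for some strongly convex $f$ with Lipschitz gradient. This $f$ can be chosen so that the diameter of $\{f\le f(\mathbf x_0)\}$ is at most three times that of the descent.*

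**Proof.** Put $\mathcal K_t=\operatorname{conv}\{\mathbf x_{t+1},\dots,\mathbf x_N\}$. For the first claim, note that $f\le f(\mathbf x_{t+1})<f(\mathbf x_t)$ on $\mathcal K_t$. For the converse let

$$f(\mathbf x)=\|\mathbf x-\mathbf x_N\|^2+\sum_{t<N}\lambda_t\operatorname{dist}(\mathbf x,\mathcal K_t)^2,\qquad\lambda_t>0.$$

This function is strongly convex and has Lipschitz gradient. The value $f(\mathbf x_t)$ depends only on $\lambda_t,\dots,\lambda_{N-1}$ and tends to infinity with $\lambda_t$. We can therefore choose $\lambda_{N-1},\dots,\lambda_0$ in turn so that $f(\mathbf x_t)>f(\mathbf x_{t+1})$. If the distance from $\mathbf x$ to the convex hull of the descent exceeds the diameter of the descent, every term of $f$ is larger at $\mathbf x$ than at $\mathbf x_0$. This gives the last claim. □

For the upper bound we read a descent backwards. The *depths* of a sequence $\mathbf y_0,\dots,\mathbf y_N$ are

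$$d_t=\operatorname{dist}(\mathbf y_t,\operatorname{conv}\{\mathbf y_0,\dots,\mathbf y_{t-1}\}),\qquad1\le t\le N.$$

All depths of a reversed descent are positive. Lemma 4 bounds their sum from above for any sequence, and Lemma 5 provides a grid on which the sum is always large.

A related sum of projection distances was bounded in the plane in [6] by means of area and perimeter. The proof of (5) below adapts Dudley's covering argument [15].

**Lemma 4.** *Let $\mathbf y_0,\dots,\mathbf y_N\in\mathbb R^n$ have diameter at most $D$ and length at most $L$. For $0<\delta\le D$ and every integer $0\le k\le n-1$,*

$$\sum_{t=1}^Nd_t\le\delta N+CL^{1-2^{-k}}\left[D(D/\delta)^{(n-1-k)/2}\right]^{2^{-k}}.\tag{4}$$

**Proof.** An *$m$-slice* is a subset of $[-1,1]^n$ obtained by fixing $n-m$ coordinates. For a nonempty compact set $\mathcal S\subseteq[-1,1]^n$ put

$$d_t(\mathcal S)=\Big(\max_{\mathbf u\in\mathcal S}\min_{r<t}\mathbf u^{\mathrm T}(\mathbf y_t-\mathbf y_r)\Big)_+.$$

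Let $E_m$ be the supremum of $\sum_t(d_t(\mathcal U)-\delta)_+$ over all $m$-slices $\mathcal U$ and all finite sequences with diameter at most $D$ and length at most $L$. Taking $r=t-1$ shows that $E_m\le\sqrt nL$.

If $d_t>0$, some unit vector $\mathbf u$ satisfies $\mathbf u^{\mathrm T}(\mathbf y_t-\mathbf y_r)\ge d_t$ for all $r<t$. The vector $\mathbf u/\|\mathbf u\|_\infty$ satisfies the same inequalities and lies in one of the $2n$ facets of the cube. Hence $\sum_td_t\le\delta N+2nE_{n-1}$. We will prove that

$$E_m\le CD(D/\delta)^{m/2},\tag{5}$$

$$E_m\le C\sqrt{LB}\quad\text{whenever }m\ge1,\ B>0,\text{ and }E_{m-1}\le B.\tag{6}$$

Then (4) follows from (5) with $m=n-1-k$ and $k$ applications of (6).

*Proof of (5).* Translate the sequence so that $\mathbf y_0=\mathbf 0$. Let $\Pi$ be the orthogonal projection onto the free coordinates of $\mathcal U$. For $\mathbf q$ in the affine hull of $\mathcal U$ define

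$$b_t(\mathbf q)=\mathbf q^{\mathrm T}\mathbf y_t-\|\Pi\mathbf y_t\|^2/(2D).$$

Every $\mathbf u\in\mathcal U$ satisfies

$$\mathbf u^{\mathrm T}\mathbf y_t+\tfrac D2\|\mathbf u-\mathbf q\|^2=b_t(\mathbf q)+\tfrac D2\|\mathbf u+\Pi\mathbf y_t/D-\mathbf q\|^2.\tag{7}$$

The part of the affine hull with free coordinates in $[-2,2]$ contains a $\sqrt{\delta/D}$-net of at most $C(D/\delta)^{m/2}$ points. Suppose that $d_t(\mathcal U)>\delta$ is attained at $\mathbf u$. Choose a net point $\mathbf q$ within $\sqrt{\delta/D}$ of $\mathbf u+\Pi\mathbf y_t/D$. Applying (7) at $r<t$ and at $t$ gives

$$b_r(\mathbf q)\le\mathbf u^{\mathrm T}\mathbf y_r+\tfrac D2\|\mathbf u-\mathbf q\|^2\le b_t(\mathbf q)+\delta/2-d_t(\mathcal U).$$

So $\max_{r\le t}b_r(\mathbf q)$ grows by at least $d_t(\mathcal U)-\delta$ at time $t$. This running maximum starts at 0 and never exceeds $2\sqrt nD$. Summing over the net proves (5).

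*Proof of (6).* Fix an $m$-slice $\mathcal U$ and a sequence. Delete all $\mathbf y_t$ with $t\ge1$ and $d_t(\mathcal U)\le\delta$. The length and diameter do not increase, and the remaining values $d_t(\mathcal U)$ do not decrease. We may thus assume that $d_t(\mathcal U)>\delta$ for all $t\ge1$.

For an integer $J\ge1$, divide $\mathcal U$ into $J^m$ equal closed cubes. Their diameter is at most $\eta=2\sqrt n/J$. The union $\mathcal S$ of their relative boundaries consists of $m(J+1)\le2nJ$ slices of dimension $m-1$. For a continuous convex function $g$ on $\mathcal U$ put

$$\Gamma(g)=\min_{\mathcal S}g-\min_{\mathcal U}g\ge0.$$

If $\mathbf u$ minimizes $g$ over $\mathcal U$, then some minimizer over $\mathcal S$ lies within $\eta$ of $\mathbf u$. Indeed, take a cube containing $\mathbf u$ and any minimizer $\mathbf v$ over $\mathcal S$. If $\mathbf v$ is outside the cube, the segment from $\mathbf u$ to $\mathbf v$ meets the cube's relative boundary, and there $g\le g(\mathbf v)$ by convexity.

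Now let $g^\lambda(\mathbf u)=g(\mathbf u)-\lambda\mathbf e^{\mathrm T}\mathbf u$ for a vector $\mathbf e$. Both $\min_{\mathcal S}g^\lambda$ and $\min_{\mathcal U}g^\lambda$ are concave and Lipschitz in $\lambda$. Where both are differentiable, their derivatives are $-\mathbf e^{\mathrm T}\mathbf v$ and $-\mathbf e^{\mathrm T}\mathbf u$ for any respective minimizers $\mathbf v$ and $\mathbf u$. Choosing these within $\eta$ of each other and integrating, we get

$$\Gamma(g^1)\le\Gamma(g)+\eta\|\mathbf e\|.\tag{8}$$

Define

$$g_t(\mathbf u)=\max_{r\le t}\mathbf u^{\mathrm T}(\mathbf y_r-\mathbf y_t),\qquad\hat g_t(\mathbf u)=g_{t-1}(\mathbf u)-\mathbf u^{\mathrm T}(\mathbf y_t-\mathbf y_{t-1}).$$

Then $g_t=(\hat g_t)_+$, and

$$\min_{\mathcal U}\hat g_t=-d_t(\mathcal U),\qquad\min_{\mathcal U}g_t=0,\qquad\min_{\mathcal S}g_t=\min_{\mathcal S}\hat g_t+d_t(\mathcal S).$$

Together with (8), these identities yield

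$$d_t(\mathcal U)-d_t(\mathcal S)=\Gamma(\hat g_t)-\Gamma(g_t)\le\Gamma(g_{t-1})-\Gamma(g_t)+\eta\|\mathbf y_t-\mathbf y_{t-1}\|.$$

Sum over $t$, using $\Gamma(g_0)=0$ and $\Gamma\ge0$. Since $d_t(\mathcal S)$ is a maximum over the slices that form $\mathcal S$,

$$\sum_t(d_t(\mathcal U)-\delta)\le\eta L+\sum_t(d_t(\mathcal S)-\delta)_+\le2\sqrt nL/J+2nJB.$$

If $B\le L$, the choice $J=\lceil\sqrt{L/B}\rceil$ proves (6). If $B>L$, then (6) follows from $E_m\le\sqrt nL$. □

The grid is chosen with the Lovász local lemma [2, Lemma 5.1.1], in the following form. Consider finitely many events $A_\gamma$, each determined by some members of a family of independent random variables. Write $\gamma'\sim\gamma$ when two distinct events share a variable. If numbers $0\le z_\gamma<1$ satisfy

$$\Pr(A_\gamma)\le z_\gamma\prod_{\gamma'\sim\gamma}(1-z_{\gamma'})\quad\text{for all }\gamma,\tag{9}$$

then with positive probability none of the events occurs.

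The local lemma was used to perturb point sets in [8] and to exclude bad paths of all lengths in [1]. Summing the probability of small progress over improving paths is familiar from the smoothed analysis of local search [18].

**Lemma 5.** *Let $\mathcal P$ be admissible and $0<\rho\le\omega/2$. There exist $\theta=\theta(n,\omega,\rho)\in(0,1]$ and a grid $\mathcal G^*$ of $\mathcal P$ with $\|\mathbf p^i-\mathbf c^i\|\le\rho$ that has the following property. For every $s\ge1$, every reversed descent in $\mathcal G^*$ with $N\ge3s$ moves and length at most $sN$ satisfies*

$$\sum_{t=1}^Nd_t\ge\theta N(3s)^{1-n}.\tag{10}$$

**Proof.** Choose the $\mathbf p^i$ independently and uniformly in the closed balls of radius $\rho$ around the $\mathbf c^i$. A *route* is a sequence $\gamma=(i_0,\dots,i_N)$ of distinct indices, with $N=N_\gamma\ge1$, such that

$$s_\gamma:=\Big\lceil\frac1N\sum_{t=1}^N\|\mathbf c^{i_t}-\mathbf c^{i_{t-1}}\|\Big\rceil\le N.$$

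Let $A_\gamma$ be the event that the depths of $\mathbf y_t=\mathbf p^{i_t}$ are all positive and their sum is less than $\theta Ns_\gamma^{1-n}$.

We first estimate one step. Fix an integer $\sigma\ge1$, a point $\mathbf c$, and a nonempty compact convex set $\mathcal K$. Put $\delta=\theta\sigma^{1-n}$. For $r>0$ the surface $\{\operatorname{dist}(\cdot,\mathcal K)=r\}$ bounds a convex body. Surface area is monotone under inclusion of convex bodies, so the part of this surface within distance $R$ of $\mathbf c$ has area at most $CR^{n-1}$. The integral of $e^{-\|\mathbf x-\mathbf c\|/\sigma}$ over the surface is therefore at most $C\sigma^{n-1}$. By the coarea formula,

$$\int_{\mathbb R^n\setminus\mathcal K}e^{-\|\mathbf x-\mathbf c\|/\sigma-\operatorname{dist}(\mathbf x,\mathcal K)/\delta}\,d\mathbf x\le C\delta\sigma^{n-1}=C\theta.$$

The sampling balls are disjoint and have the same radius $\rho$. Consequently, for some $C_1=C_1(n,\rho)$,

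$$\sum_je^{-\|\mathbf c^j-\mathbf c\|/\sigma}\,\mathbb E\Big[e^{-\operatorname{dist}(\mathbf p^j,\mathcal K)/\delta}\,1_{\{\mathbf p^j\notin\mathcal K\}}\Big]\le C_1\theta.\tag{11}$$

For a route with $s_\gamma=\sigma$, the definitions give

$$\Pr(A_\gamma)\le e^{2N}\,\mathbb E\prod_{t=1}^Ne^{-\|\mathbf c^{i_t}-\mathbf c^{i_{t-1}}\|/\sigma-d_t/\delta}\,1_{\{d_t>0\}}.$$

Fix $i_0$, $N$, and $\sigma$, and sum the right-hand side over all sequences of distinct indices starting at $i_0$. The point $\mathbf p^{i_N}$ is independent of its predecessors. Conditioning on them, we can apply (11) to the sum over $i_N$, with their convex hull as $\mathcal K$. Repeat this for $i_{N-1},\dots,i_1$. The probabilities of the events with the given $i_0,N,\sigma$ then sum to at most $(e^2C_1\theta)^N$.

A route with $N$ moves that contains an index $i$ has $s_\gamma\le N$ and $\|\mathbf c^{i_0}-\mathbf c^i\|\le N^2$. Set $z_\gamma=2^{N_\gamma+1}\Pr(A_\gamma)$. By (3), for sufficiently small $\theta$ and every $i$,

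$$\sum_{\gamma\ni i}z_\gamma\le\sum_{N\ge1}N(2N^2/\omega)^n\,2^{N+1}(e^2C_1\theta)^N\le\tfrac12.\tag{12}$$

Thus $\prod_{\gamma'\ni i}(1-z_{\gamma'})\ge1/2$. A route has $N_\gamma+1$ indices, so (9) holds for every finite family of routes. Each such family of events can therefore be avoided.

Depths depend continuously on the points. Hence every $A_\gamma$ is open in the compact product of the sampling balls. No finite family of these sets covers the product, so some choice $\mathcal G^*$ avoids them all.

Finally, take a reversed descent as in the statement. Its indices are distinct and satisfy $s_\gamma\le\lceil s+2\rho\rceil\le3s\le N$, so they form a route. Its depths are positive and $A_\gamma$ does not occur. This gives (10). □

The next lemma constructs long descents in an arbitrary grid. Sweeps through separated points on nested spheres appear in [7]. Here the points are prescribed, and the sharp bound calls for paraboloids with very different curvatures in different directions.

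**Lemma 6.** *Suppose that a point $\mathbf g(\mathbf z)$ with $\|\mathbf g(\mathbf z)-\mathbf z\|\le1/4$ is given for every $\mathbf z\in\mathbb Z^n$. For all $D,s\ge1$ these points contain a descent with $N+1\ge cM(D,s)$ members, diameter at most $CD$, and length at most $Cs(N+1)$.*

**Proof.** Assume first that $D\ge s^{n+1}$. Define

$$\kappa=s^{1-n},\qquad Q=D/\kappa,\qquad m_j=\min\{s^{n2^{j-1}},Q^{1/2}\}\quad(1\le j<n),\qquad V=\prod_{j<n}m_j.$$

Then $m_1=s^n$. If $k$ is the largest index with $m_k=s^{n2^{k-1}}$, then $QV=M_k\ge M(D,s)$. We will find a descent with at least $cQV$ members and the stated diameter and length. When $D=s^{n+1}$ we have $QV=D^n$. The case $D<s^{n+1}$ thus follows on replacing $s$ by $D^{1/(n+1)}$.

Put $w_j=\kappa m_j$ and $R_j=\kappa m_j^2$. Then $w_1=s$ and $s\le w_j\le R_j\le D$. Since $m_{j+1}\le m_j^2$, induction gives $m_j^2\le m_1\prod_{l\le j}m_l$. It follows that

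$$R_j\prod_{j<l<n}m_l\le sV.\tag{13}$$

*The candidate points.* For integers $0\le i_j<m_j$, $2\le j<n$, the *plate* with indices $(i_2,\dots,i_{n-1})$ consists of the points $\mathbf g(\mathbf z)$ with

$$0\le z^1\le R_1,\qquad0\le z^j-3i_jw_j\le s\quad(2\le j<n),\qquad0\le z^n\le D.$$

For $n=2$ there is a single plate. The plates are disjoint. A closed interval of length $\ell\ge1$ contains at least $\ell/2$ integers, so their union $\mathcal A$ satisfies

$$\#\mathcal A\ge2^{-n}R_1Ds^{n-2}\prod_{2\le j<n}m_j=2^{-n}QV.$$

Every $\mathbf x\in\mathcal A$ has $|x^j|\le5R_j$ for $j<n$, and $\mathcal A$ has diameter at most $CD$. For $\mathbf a\in[0,1]^{n-1}$ let

$$F(\mathbf x)=x^n+\sum_{j<n}\Big(\frac{(x^j)^2}{R_j}+a^jx^j\Big).$$

For $\mathbf x,\mathbf y\in\mathcal A$ we have $|F(\mathbf x)|\le CD$ and

$$|x^n-y^n|\le|F(\mathbf x)-F(\mathbf y)|+11\sum_{j<n}|x^j-y^j|.\tag{14}$$

*Removing conflicts.* Let $0<\tau\le1/4$. Two distinct points of $\mathcal A$ *conflict* if

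$$r:=\max_{j<n}|x^j-y^j|\le2s\quad\text{and}\quad|F(\mathbf x)-F(\mathbf y)|<\tau\kappa.$$

In that case (14) gives $\|\mathbf x-\mathbf y\|\le1/4+12nr$. Distinct points are at least $1/2$ apart, so a conflict is possible only if

$$\|\mathbf x-\mathbf y\|\le24nr\le48ns.$$

Choose $\mathbf a$ uniformly at random. For some $j$, the difference $F(\mathbf x)-F(\mathbf y)$ is affine in $a^j$ with slope $\pm r$. A pair satisfying the last display therefore conflicts with probability at most $2\tau\kappa/r\le C\tau\kappa/\|\mathbf x-\mathbf y\|$. Also $\|\mathbf g(\mathbf z)-\mathbf g(\mathbf z')\|\ge\|\mathbf z-\mathbf z'\|/2$. Hence a given point is in some conflict with probability at most

$$C\tau\kappa\sum_{\mathbf z\in\mathbb Z^n,\ 0<\|\mathbf z\|\le96ns}\frac1{\|\mathbf z\|}\le C\tau\kappa s^{n-1}=C\tau.$$

Fix $\tau=\tau(n)$ so that this is at most $1/2$. For some $\mathbf a$, at least half of the points are then free of conflicts. Fix this $\mathbf a$ and keep those $N+1\ge2^{-n-1}QV$ points.

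*The order.* The *layer* of $\mathbf x$ is $\lfloor F(\mathbf x)/(\tau\kappa)\rfloor$. At most $CQ$ layers occur. Order the points by decreasing layer, and within each layer lexicographically by $(i_{n-1},\dots,i_2,x^1)$.

Two distinct kept points in the same layer satisfy $|x^j-y^j|\ge w_j$ for some $j<n$. For different plates this follows from $3w_j-s-1/2\ge w_j$. Within one plate the coordinates $2,\dots,n-1$ differ by at most $2s$, so the absence of a conflict forces $|x^1-y^1|>2s\ge w_1$.

Now let $\mathbf y$ come after $\mathbf x$. Then

$$\nabla F(\mathbf x)^{\mathrm T}(\mathbf y-\mathbf x)=F(\mathbf y)-F(\mathbf x)-\sum_{j<n}\frac{(y^j-x^j)^2}{R_j}<0.$$

Indeed, if the layers differ, then $F(\mathbf y)<F(\mathbf x)$. If they agree, then $F(\mathbf y)-F(\mathbf x)<\tau\kappa$ and the sum is at least $w_j^2/R_j=\kappa$. A hyperplane thus separates $\mathbf x$ from all later points, and the sequence is a descent.

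*The length.* Fix $j<n$. Split the sequence into maximal blocks on which the layer and the indices $i_l$ with $l>j$ are constant. There are at most $CQ\prod_{j<l<n}m_l$ blocks. If $j=1$, then $x^j$ is monotone in each block. If $j\ge2$, it stays within $2s$ of $3i_jw_j$, which is monotone in each block. Between blocks it jumps by at most $10R_j$. By (13), its total variation is at most

$$CR_jQ\prod_{j<l<n}m_l+4sN\le CsQV+4sN\le Cs(N+1).$$

The values of $F$ stay within $\tau\kappa$ of a monotone sequence, so their total variation is at most $CD+2\tau\kappa N$. This is also at most $Cs(N+1)$, because $D\le QV$. Inequality (14) now bounds the variation of $x^n$ and completes the proof. □

We can now state the two bounds.

**Theorem 7.** *Let $\mathcal P$ be an admissible partitioning of $\mathbb R^n$, $n\ge2$, and let $M$ be given by (2).*

(i) *There are $c,C_0>0$, depending only on $n$, such that every grid $\mathcal G$ of $\mathcal P$ satisfies*
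$$T_{\mathcal G}(D,s)\ge cM(D,s)\qquad\text{for all }D,s\ge C_0.$$

(ii) *For every $0<\rho\le\omega/2$ there are a grid $\mathcal G^*$ of $\mathcal P$ with $\|\mathbf p^i-\mathbf c^i\|\le\rho$ and a constant $C=C(n,\omega,\rho)$ such that*
$$T_{\mathcal G^*}(D,s)\le CM(D,s)\qquad\text{for all }D,s\ge1.$$

**Proof.** (i) Every point of $\mathbb R^n$ is within distance 1 of $\mathcal G$. So $\mathcal G/4$ contains points $\mathbf g(\mathbf z)$ as in Lemma 6. Apply that lemma with $D/C_2$ and $s/C_2$, where $C_2=C_2(n)$ is large, and scale back. We obtain a descent in $\mathcal G$ with diameter at most $D$, length at most $s(N+1)/2$, and

$$N+1\ge cM(D/C_2,s/C_2)\ge c'M(D,s),$$

where $c'=c'(n)>0$. Since $M(D,s)\ge D$, a sufficiently large $C_0$ ensures $N\ge1$. Then $(N+1)/2\le N$, and (i) follows.

(ii) Take the grid of Lemma 5 and a descent in it with diameter at most $D$ and length at most $sN$. Constants may now depend on $n,\omega,\rho$. By (3), $N\le CD^n$.

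Fix $1\le k\le n-1$. If $N<3s$, then $N\le3M_k$. Otherwise put $\delta=\theta(3s)^{1-n}/2$, which is at most $D$. Lemmas 4 and 5, applied to the reversed descent, give

$$2\delta N\le\delta N+C(sN)^{1-2^{-k}}\left[D(D/\delta)^{(n-1-k)/2}\right]^{2^{-k}}.$$

Subtracting $\delta N$ and raising to the power $2^k$, we find

$$N\le C(s/\delta)^{2^k-1}(D/\delta)^{(n+1-k)/2}\le CM_k.\qquad\square$$

## 3. Successive approximation on the optimal grid

### 3.1. The algorithm

Fix an admissible partitioning $\mathcal P$ and a grid $\mathcal G^*$ from Theorem 7(ii). Translate both so that $\mathbf 0\in\mathcal G^*$. Stage $k$ of the algorithm uses the partitioning $\mathbf z_k+h_k\mathcal P$ and the grid $\mathbf z_k+h_k\mathcal G^*$. Let $\mathcal R_k$ send each point to the representative of its partition, and put $\tilde f_k=f\circ\mathcal R_k$. Note that $\|\mathcal R_k(\mathbf x)-\mathbf x\|\le h_k$.

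The following is the framework of [10] on these grids, with simple decrease in both acceptance tests.

**Algorithm 1.** Successive approximation on $\mathcal G^*$

1. Choose $\mathbf z_1$ and $h_1>0$. Set $k:=1$ and $\mathbf x:=\mathbf z_1$.
2. Evaluate $\tilde f_k$ at finitely many points proposed by any heuristic.
3. If the best of them has a lower value than $\mathbf x$, move $\mathbf x$ there and return to step 2.
4. Choose a finite set $\mathcal B$ of nonzero vectors and evaluate $\tilde f_k$ on $\mathbf x+h_k\mathcal B$.
5. If one of these points has a lower value than $\mathbf x$, move $\mathbf x$ there and return to step 2.
6. Set $\mathbf z_{k+1}:=\mathcal R_k(\mathbf x)$, $\mathbf x:=\mathbf z_{k+1}$, and $h_{k+1}:=h_k/2$. Increase $k$ by one and return to step 2.

Computed values are stored, so $f$ is evaluated at most once per partition in each stage. Write

$$\operatorname{cm}(\mathcal B)=\min_{\|\mathbf v\|=1}\max_{\mathbf b\in\mathcal B}\frac{\mathbf v^{\mathrm T}\mathbf b}{\|\mathbf b\|}$$

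for the cosine measure. We use three assumptions, with constants $\Lambda\ge1$ and $\alpha>0$.

**A1.** All trial points in steps 2 and 4 lie within $\Lambda h_k$ of the current point.

**A2.** Whenever step 6 is reached, $\operatorname{cm}(\mathcal B)\|\mathbf b\|-2\ge\alpha$ for all $\mathbf b\in\mathcal B$.

**A3.** The function $f$ is quasiconvex, and $\{f\le f(\mathbf z_1)\}$ has diameter at most $D$, where $h_1\le D<\infty$.

Assumption A1 extends to the heuristic the bound that [10] places on the points of step 4. Assumption A2 is condition (17) of [10], with $\xi_k=h_k$ and the restrainment error replaced by its bound $h_k$. The $2n$ coordinate vectors of length $\Lambda$ satisfy it when $\Lambda\ge(2+\alpha)\sqrt n$.

**Theorem 8.** *Assume A1 and A3. The following statements hold for every heuristic, with $C$ depending only on $n,\omega,\rho,\Lambda$ and, in (ii) and (iii), on $\alpha$.*

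(i) *Every stage ends, and the first $K$ stages use at most $CD/h_K$ evaluations of $f$.*

(ii) *If A2 also holds and $\nabla f$ is Lipschitz with constant $H$, then some $\mathbf z_k$ with $\|\nabla f(\mathbf z_k)\|\le\varepsilon$ is reached within $C(D/h_1+HD/\varepsilon)$ evaluations.*

(iii) *If, in addition, $f$ is strongly convex with modulus $\mu$, the bound in (ii) can be replaced by*
$$C\Big(\frac D{h_1}+\frac H\mu\log\Big(2+\frac{Hh_1}\varepsilon\Big)\Big).$$

**Proof.** (i) Within a stage, the representatives of the successive current points have strictly decreasing values of $f$. Step 6 preserves the current representative, so all of them lie in the level set of A3. By A1, consecutive representatives in stage $k$ are at most $(\Lambda+2)h_k$ apart. Lemma 3 and Theorem 7(ii) bound the number of moves in this stage by

$$C(\Lambda+2)^{n2^{n-1}-1}D/h_k.$$

While the current point is fixed, the trial points meet at most $(2(\Lambda+1)/\omega)^n$ partitions, by (3). Stage $k$ therefore uses at most $CD/h_k$ evaluations. Summing over $k\le K$ proves (i).

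(ii) At the end of stage $k$ put $\mathbf p=\mathcal R_k(\mathbf x)=\mathbf z_{k+1}$ and $\mathbf v=-\nabla f(\mathbf p)$. Choose $\mathbf b\in\mathcal B$ with $\mathbf v^{\mathrm T}\mathbf b\ge\operatorname{cm}(\mathcal B)\|\mathbf b\|\|\mathbf v\|$, and let $\mathbf q=\mathcal R_k(\mathbf x+h_k\mathbf b)$. Then $\|\mathbf q-\mathbf p-h_k\mathbf b\|\le2h_k$. Since step 5 failed, A1 and A2 give

$$0\le f(\mathbf q)-f(\mathbf p)\le-\alpha h_k\|\mathbf v\|+\tfrac H2(\Lambda+2)^2h_k^2.$$

Hence

$$\|\nabla f(\mathbf z_{k+1})\|\le\frac{(\Lambda+2)^2}{2\alpha}Hh_k.\tag{15}$$

Apply (i) to the first stage for which the right-hand side is at most $\varepsilon$.

(iii) By strong convexity, $f(\mathbf y)\le f(\mathbf p)$ implies $\|\mathbf y-\mathbf p\|\le2\|\nabla f(\mathbf p)\|/\mu$. By (15), the descent of stage $k+1$ has diameter at most $C(H/\mu)h_{k+1}$. The argument of (i) then bounds the cost of every stage after the first by $CH/\mu$. Inequality (15) also bounds the number of stages needed. □

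These are the orders in $\varepsilon$ known for direct search with sufficient decrease on convex and strongly convex functions [14]. Here the acceptance tests use only comparisons, and part (ii) needs only quasiconvexity.

### 3.2. Uniform grids

Theorem 8(i) fails for the box centers used in [10]. The obstruction is the usual back-and-forth ordering of a lattice cube.

**Proposition 9.** *Suppose that $\mathcal G$ contains a translate of a lattice of rank $n$. There are $c,s_0>0$, depending on the lattice, with the following property. For all large $D$, the grid contains a descent of diameter at most $D$ with at least $cD^n$ moves, each of length at most $s_0$.*

**Proof.** Invertible affine maps preserve descents. It is therefore enough to order $\{0,\dots,m\}^n$ as a descent with unit moves that begins and ends at corners. We use induction on the dimension, starting from the natural order on a line.

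Visit the levels $x^n=0,\dots,m$ in turn. In each level use the order for dimension $n-1$, reflected so that it starts above the corner where the previous level ended. If a point were a convex combination of later points, comparison of last coordinates would show that only points of its own level occur in the combination. This contradicts the induction hypothesis. □

Replace $\mathcal G^*$ in Algorithm 1 by the centers of equal cubes. By Lemma 3, a heuristic that proposes the points of this descent makes order $(D/h_1)^n$ moves in the first stage, on a strongly convex function satisfying A3 and without violating A1. Proposition 9 also shows that no periodic grid satisfies the bound of Theorem 7(ii).

### 3.3. Scope of the bounds

Table 1 lists the pieces of (2) in low dimensions.

**Table 1.** Order of the worst-case number of moves on an optimal grid

| $n$ | Range of $D$ | $M(D,s)$ |
|---|---|---|
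| 2 | $D\le s^3$ | $D^2$ |
| 2 | $s^3\le D$ | $Ds^3$ |
| 3 | $D\le s^4$ | $D^3$ |
| 3 | $s^4\le D\le s^{10}$ | $D^{3/2}s^6$ |
| 3 | $s^{10}\le D$ | $Ds^{11}$ |
| 4 | $D\le s^5$ | $D^4$ |
| 4 | $s^5\le D\le s^{13}$ | $D^2s^{10}$ |
| 4 | $s^{13}\le D\le s^{29}$ | $D^{3/2}s^{33/2}$ |
| 4 | $s^{29}\le D$ | $Ds^{31}$ |

A restriction on the moves is necessary for any improvement on $D^n$, since $M(D,s)=D^n$ when $s\ge D^{1/(n+1)}$. Quasiconvexity cannot simply be dropped either. On any grid, select points $\mathbf g(\mathbf z)$ as in the proof of Theorem 7(i) and visit them in the order of Proposition 9. The moves have bounded length, and a smooth function with compact level sets can take arbitrary prescribed values at these finitely many points.

Theorem 7(i) limits the guarantees that a grid can give for all heuristics. A particular heuristic may be much faster. The functions supplied by Lemma 3 have no uniform bound on their condition number, so there is no conflict with Theorem 8(iii).

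The proof of Lemma 5 gives no formula for $\mathcal G^*$, but independent sampling is nearly as good in a bounded region. Fix $I$ partitions and sample all representative points as in that proof. By (12), the probability that $A_\gamma$ occurs for some route that meets these partitions and has at least $m$ moves is at most $I2^{-m-2}$. Outside this event, the proof of Theorem 7(ii) gives

$$N\le\max\{m,CM(D,s)\}$$

simultaneously for all $D,s\ge1$ and all descents of diameter at most $D$ and length at most $sN$ that meet these partitions.

## 4. Conclusion

For quasiconvex functions in fixed dimension, we have found how far the finite termination lemma of [10] can be strengthened by choosing the representative points. The optimal bound in terms of the diameter and the mean length of a move has order (2). One grid attains it for all heuristics and functions, and no grid improves it by more than a constant factor once $D$ and $s$ exceed a constant.

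The non-uniform grids permitted by [10] therefore have a provable advantage. With bounded trial steps they can guarantee a number of moves linear in the diameter, which no periodic grid can do. The constants in our upper bounds grow rapidly with $n$, and we make no claim about practical performance.

Two questions remain open. The first is to describe an optimal grid explicitly. The second is to find the optimal dependence on $s$ when every move, rather than the mean move, has length at most $s$. Our upper bound covers that case, but the descents of Lemma 6 may contain some longer moves.
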